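# SBV Regularity without the Strengthened Legendre-Clebsch Condition: Normality for C² Hamiltonians and an Exact Criterion for Analytic Ones

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study locally Lipschitz viscosity solutions of $u_t+H(t,x,u_x)=0$, where $H$ is $C^2$ and convex in $p$, and $H_{pp}$ may be singular. All such solutions are locally semiconcave in $x$ if and only if every extremal is normal on every interval, and their gradients are then locally SBV. Without normality, the Cantor part of the Hessian of a semiconcave solution is directed along abnormal multipliers, except at countably many times. For real-analytic $H$ we obtain an exact criterion: all semiconcave solutions have locally SBV gradients if and only if no coisotropic submanifold of phase space projects submersively to the state space and is tangent to a nonvanishing field of abnormal multipliers. Hörmander's bracket condition is not sufficient. On the free Carnot group of step two with $m$ generators, this regularity property holds exactly when $m\le4$.

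2020 Mathematics Subject Classification. 49L25, 49K15, 35F21, 53C17

Key Words and Phrases: Bolza problem, Hamilton-Jacobi equation, normality, conjoined basis, Riccati equation, Cantor part, coisotropic manifold.

## 1 Introduction

Let $u$ be the value function of a generalized problem of Bolza,

$$\text{(P)}\qquad u(t,x)=\inf\Big\{\ell(\xi(0))+\int_0^tL(s,\xi(s),\dot\xi(s))\,ds\ :\ \xi(t)=x\Big\},$$

where $L$ may take the value $+\infty$, and let

$$H(t,x,p):=\sup\{p\cdot v-L(t,x,v):v\in\mathbb R^n\}.$$

Under the usual hypotheses, $u$ is a viscosity solution of

$$u_t+H(t,x,u_x)=0.\tag{1.1}$$

It is often semiconcave, so that its Hessian is a measure [14]. This measure has an absolutely continuous part, a jump part carried by the shocks, and a *Cantor part*. The gradient is of class SBV when the Cantor part vanishes. In that case the shocks account for the whole singular part of the Hessian.

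SBV regularity is known under the strengthened Legendre-Clebsch condition

$$H_{pp}\ge\lambda I\quad\text{for some }\lambda>0.\tag{$S\mathcal L$}$$

Ambrosio and De Lellis [3] proved it in one space dimension. Bianchini, De Lellis and Robyr [6] treated $H=H(p)$ in any dimension, and Bianchini and Tonon [8] treated $H=H(t,x,p)$. For degenerate convex $H(p)$, the conclusion of [9] concerns the divergence of $H_p(u_x)$ and requires additional hypotheses; see [18] for one space dimension. Without ($S\mathcal L$), the gradient of a Lipschitz solution need not even have bounded variation [7].

Condition ($S\mathcal L$) excludes every control-affine system with fewer controls than states. In the theory of second-order conditions, Zeidan [20] removed it from the necessary condition of Caroff and Frankowska [15]. She replaced it by *normality*, that is, controllability of the linearized system on subintervals. This raises two questions.

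(i) Can normality replace ($S\mathcal L$) in the regularity theory of (1.1)?

(ii) When abnormal extremals are present, which of them can sustain a Cantor part?

We answer (i) for $C^2$ Hamiltonians convex in $p$. Normality of all extremals on all intervals is equivalent to the semiconcavity of all locally Lipschitz solutions, and it implies that their gradients are locally SBV (Theorem 4.3). Since ($S\mathcal L$) implies normality, this contains the SBV regularity of Lipschitz solutions established in [6] and [8].

Our main result answers (ii) for real-analytic Hamiltonians convex in $p$ (Theorem 4.2). Some semiconcave solution has a gradient that is not locally SBV exactly when there is an *abnormal manifold*. This is a coisotropic submanifold of phase space that projects submersively to the state space and is everywhere tangent to a nonzero abnormal multiplier. The condition involves only $H$ and its derivatives. We know of no earlier criterion for the full gradient that covers singular $H_{pp}$ in dimension $n>1$.

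The criterion differs from both normality and the bracket condition. It gives SBV regularity of semiconcave solutions for the Martinet structure, which has nonconstant abnormal extremals. On the other hand, the free Carnot group of step two with five generators carries a local $C^1$ semiconcave solution whose Hessian has a Cantor part at every time of its existence.

Section 2 collects facts on characteristics, semiconcavity and Cantor parts. Section 3 derives necessary conditions for a Cantor part to persist, using a conjoined basis. Section 4 proves the converse, using an invariance of the Riccati equation, and deduces the two equivalences. Section 5 tests the conditions on control problems.

## 2 Preliminary Results

Throughout the paper we assume:

**(H)** $\mathcal O\subset\mathbb R\times\mathbb R^n$ is open, $H\in C^2(\mathcal O\times\mathbb R^n)$, and $H(t,x,\cdot)$ is convex.

We write $z=(x,p)$, and $|E|$ for Lebesgue measure. The letters $c,C$ denote positive constants.

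**Definition 2.1.** A *solution* is a locally Lipschitz viscosity solution $u$ of (1.1) on some open set $\Omega\subset\mathcal O$. It is *semiconcave* if each point of $\Omega$ has a neighborhood on which $u(t,x)-\frac K2|x|^2$ is concave in $x$ for some constant $K$.

An *extremal* is a solution of $\dot x=H_p$, $\dot p=-H_x$. Along an extremal put

$$A:=D_xH_p,\qquad R:=H_{pp}\ge0,\qquad P:=H_{xx}.$$

The Jacobi system and the Riccati equation are

$$\dot U=AU+RV,\qquad \dot V=-A^TV-PU,\tag{2.1}$$

$$\dot W+A^TW+WA+WRW+P=0.\tag{$\mathcal R$}$$

A *conjoined basis* is a solution of (2.1) in $n\times n$ matrices with $U^TV$ symmetric and $\ker U\cap\ker V=\{0\}$. Both properties are preserved in time.

**Definition 2.2.** An *abnormal multiplier* of an extremal on $[a,b]$, $a<b$, is a solution of

$$\dot q=-A^Tq,\qquad Rq=0\quad\text{on }[a,b].\tag{2.2}$$

We then also call $q(a)$ *abnormal at $(a,z(a))$ on $[a,b]$*. The extremal is *normal on $[a,b]$* if (2.2) forces $q=0$.

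Equation (2.2) says that $(0,q)$ solves the Jacobi system. Normality is equivalent to the controllability of $\dot\eta=A\eta+Rv$ on $[a,b]$. It is the $(I:I)$-normality of [20].

The first lemma treats the costate as a control, as in the problem $(\mathrm C_H)$ of [20].

**Lemma 2.1.** *Let $u$ be a solution, and let $(x,p)$ be an extremal on $[a,b]$ with $(t,x(t))\in\Omega$. Let $[s,t]\subset[a,b]$, let $\pi$ be continuous, and let $\dot\xi=H_p(\cdot,\xi,\pi)$ on $[s,t]$. If $d:=\|\xi-x\|_\infty+\|\pi-p\|_\infty$ is small, then*

$$u(t,\xi(t))-u(s,\xi(s))\le\int_s^t\big(p\cdot\dot x-H(\tau,x,p)\big)d\tau+\big[p\cdot(\xi-x)\big]_s^t+Cd^2.\tag{2.3}$$

*The constants are uniform in $s,t$ and for nearby extremals.*

*Proof.* Equation (1.1) holds almost everywhere. By Jensen's inequality, the mollifications of $u$ satisfy $u^\varepsilon_t+H(t,x,u^\varepsilon_x)\le C\varepsilon$ on compact sets. Convexity of $H$ then gives

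$$\frac d{d\tau}u^\varepsilon(\tau,\xi(\tau))\le C\varepsilon+\pi\cdot\dot\xi-H(\tau,\xi,\pi).$$

By Hamilton's equations and Taylor's formula,

$$\pi\cdot\dot\xi-H(\tau,\xi,\pi)=p\cdot\dot x-H(\tau,x,p)+\frac d{d\tau}\big(p\cdot(\xi-x)\big)+(\pi-p)\cdot(\dot\xi-\dot x)+O(d^2).$$

Since $|\dot\xi-\dot x|\le Cd$, we obtain (2.3) by integrating and letting $\varepsilon\to0$. ∎

Let $G$ be the closure in $\Omega\times\mathbb R^n$ of the set of $(t,x,p)$ such that $p$ is a proximal subgradient of $u(t,\cdot)$ at $x$. Proximal subgradients exist on a dense set and are locally bounded. Hence $G$ has a nonempty fiber over each point, and it is compact over compact subsets of $\Omega$.

The next lemma is a sensitivity relation of a known type; compare [12].

**Lemma 2.2.** *Let $z=(x,p)$ be an extremal on $[a,b]$ with $(t,x(t))\in\Omega$ and $(b,z(b))\in G$. Then, for all $t\in[a,b]$, we have $(t,z(t))\in G$ and*

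$$u(t,x(t))=S(t):=u(b,x(b))-\int_t^b(p\cdot\dot x-H)\,d\tau.\tag{2.4}$$

*Proof.* By continuous dependence we may assume that $p(b)$ is a proximal subgradient. Apply Lemma 2.1 on $[t,b]$ with $\pi=p$. We find $k,\rho>0$ such that

$$u(t,\xi)\ge S(t)+p(t)\cdot(\xi-x(t))-k|\xi-x(t)|^2\quad\text{for }|\xi-x(t)|\le\rho.\tag{2.5}$$

Thus $e(t):=u(t,x(t))-S(t)$ is nonnegative, and $e(b)=0$. Both assertions follow if $e\equiv0$.

Otherwise there are $s<s'$, with $s'-s$ arbitrarily small, such that $e(s)>0=e(s')$. On the tube $s\le t\le s'$, $|\xi-x(t)|\le\rho$, define

$$\psi(t,\xi):=S(t)+p(t)\cdot(\xi-x(t))-\Big(k+1+\frac{t-s}{s'-s}\Big)|\xi-x(t)|^2.$$

Taylor's formula gives, for small $s'-s$,

$$\psi_t+H(t,\xi,\psi_\xi)\le\Big(C-\frac1{s'-s}\Big)|\xi-x(t)|^2\le0.$$

By (2.5), $u-\psi$ has a positive lower bound on the bottom and lateral boundary of the tube. It vanishes at $(s',x(s'))$. For small $\varepsilon>0$, the function $u-\psi+\varepsilon/(s'-t)$ therefore has an interior minimum. There the supersolution inequality gives $\psi_t+H(t,\xi,\psi_\xi)>0$, a contradiction. ∎

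The absence of abnormal minimizers is a familiar source of semiconcavity [13]. We need the following version for $C^2$ Hamiltonians.

**Proposition 2.1.** *If every extremal lying in $G$ is normal on every interval, then $u$ is semiconcave.*

*Proof.* Fix $(\bar t,\bar z)\in G$. By Lemma 2.2 its extremal lies in $G$, and so is normal, on some $[s,\bar t]$. Choose continuous controls $v_1,\dots,v_n$ that steer $\dot\eta=A\eta+Rv$ from $\eta(s)=0$ to the coordinate vectors at time $\bar t$. Extend them slightly beyond $\bar t$.

For $(t,z)\in G$ near $(\bar t,\bar z)$, let $(x(\cdot),p(\cdot))$ be its extremal, and solve

$$\dot\xi_\lambda=H_p\Big(\cdot,\xi_\lambda,p+\sum\lambda_jv_j\Big),\qquad\xi_\lambda(s)=x(s).$$

For small $\lambda$, the map $\lambda\mapsto\xi_\lambda(t)$ is $C^1$ with derivative uniformly close to $I$. Each $\xi$ in a ball of fixed radius about $x(t)$ is thus reached with $|\lambda|\le2|\xi-x(t)|$. From (2.3) and (2.4),

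$$u(t,\xi)\le u(t,x(t))+p(t)\cdot(\xi-x(t))+C|\xi-x(t)|^2.$$

By compactness, the radius and the constant are uniform over compact subsets of $\Omega$. This implies semiconcavity. ∎

We write $D^c$ for the Cantor part of the derivative of a BV function, and use the following facts from [4, Chapter 3].

- In $\mathbb R^N$, the Cantor part is the portion of the singular part that vanishes on sets of $\sigma$-finite $\mathcal H^{N-1}$ measure.
- If $F$ is $C^1$ and $w$ is a bounded BV map, then $D^cF(w)=DF(w)D^cw$.
- The Cantor part of a partial derivative, and its variation, are obtained by integrating those of the one-dimensional restrictions.

**Lemma 2.3.** *If $u$ is a semiconcave solution, then $\nabla u:=(u_t,u_x)\in BV_{loc}(\Omega)$. Moreover, $\nabla u\in SBV_{loc}(\Omega)$ if and only if $u_x(t,\cdot)\in SBV_{loc}$ for almost every $t$.*

*Proof.* The spatial variation of $u_x$ is locally bounded, uniformly in $t$. By (1.1), the same holds for $u_t$. Hence $D_tu_x=D_xu_t$ is a measure, and $u_x\in BV_{loc}(\Omega)$. By (1.1) again, $u_t\in BV_{loc}(\Omega)$.

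Restriction to lines shows that $D_x^cu_x=0$ if and only if almost every time slice has no Cantor part. In that case the chain rule gives $D_t^cu_x=D_x^cu_t=0$, and then $D_t^cu_t=0$. ∎

Now let $\mathcal Q=\mathcal I\times B'$ be an open cylinder, relatively compact in $\Omega$, on which $u-\frac K2|x|^2$ is concave in $x$. Here $B'$ is a ball. Put $\gamma:=K+1$ and

$$f_t(x):=\tfrac\gamma2|x|^2-u(t,x)\ \text{ on }\overline{B'},\qquad f_t:=+\infty\ \text{ elsewhere}.$$

The convex conjugate $g_t$ of $f_t$ has a $1$-Lipschitz gradient. Define

$$\zeta_t(w):=\big(\nabla g_t(w),\ \gamma\nabla g_t(w)-w\big),\qquad w\in\mathbb R^n.\tag{2.6}$$

Over $B'$, this map parametrizes the graph of the superdifferential of $u(t,\cdot)$. That graph contains the time-$t$ section of $G$. In particular, $(t,x,u_x(t,x))\in G$ whenever $u(t,\cdot)$ is differentiable at $x$.

Let $\Sigma_t$ be the set of $w$ such that $M(w):=D^2g_t(w)$ exists and has rank $n-1$, and $\nabla g_t(w)$ is a point of $B'$ at which $u(t,\cdot)$ is differentiable. The map $\nabla g_t$ is injective on $\Sigma_t$. The following description comes from the theory of monotone graphs of Alberti and Ambrosio [2]. We include its short proof.

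**Lemma 2.4.** *A Borel set $E\subset\Sigma_t$ is Lebesgue null if and only if $\nabla g_t(E)$ is $|D^cu_x(t,\cdot)|$-null. On $B'$, this measure is concentrated on $\nabla g_t(\Sigma_t)$, and*

$$D^cu_x(t,\cdot)=-qq^T\,|D^cu_x(t,\cdot)|,\tag{2.7}$$

*where $q(\nabla g_t(w))$ is a unit vector spanning $\ker M(w)$.*

*Proof.* Omit $t$, and let $\psi\in C_c^\infty(B')$. The cofactor matrix of a Lipschitz map is divergence free. This and the area formula give

$$\int\psi(\nabla g)(\operatorname{adj}M)_{ij}\,dw=-\int w_i\,(\partial_j\psi)(\nabla g)\det M\,dw=-\int\partial_if\,\partial_j\psi\,dx.$$

Thus $D^2f$ is the image of the measure $\operatorname{adj}M\,dw$ under $\nabla g$.

By the area formula, the contribution of $\{\det M>0\}$ is absolutely continuous and that of $\{\det M=0\}$ is singular. On the latter set, $\operatorname{adj}M$ vanishes unless the rank is $n-1$, and it is then a positive multiple of $qq^T$.

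Finally, the nondifferentiability set of a convex function has $\sigma$-finite $\mathcal H^{n-1}$ measure and contains the jump set of its gradient [14, Chapter 4]. The Cantor part is therefore exactly the contribution of $\Sigma_t$. ∎

## 3 Necessary Conditions for a Cantor Part

The first result of this section requires neither ($S\mathcal L$) nor normality.

**Theorem 3.1.** *Assume* (H)*, and let $u$ be a semiconcave solution. There is a countable set $T$ such that the following holds for $t\notin T$ and $|D^cu_x(t,\cdot)|$-almost every $x$. For some $r>t$, the extremal issuing from $(t,x,u_x(t,x))$ lies in $G$ on $[t,r]$, and the direction $q(x)$ in (2.7) is abnormal on $[t,r]$.*

The proof rests on a property of conjoined bases. It is related to the kernel condition for nonnegative quadratic functionals [17].

**Lemma 3.1.** *Let $(U,V)$ be a conjoined basis such that*

$$U^TV\le K\,U^TU\quad\text{on }[a,b].\tag{3.1}$$

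*Then $N:=\gamma U-V$ is invertible, where $\gamma=K+1$. If $U(a)\xi=0$, then $V(a)\xi$ is abnormal on $[a,b]$.*

*Proof.* By (3.1), $U^TN\ge U^TU$. Thus $N\xi=0$ implies $U\xi=0$ and $V\xi=0$, so that $\xi=0$. The matrix $M:=UN^{-1}$ is symmetric and nonnegative, and $VN^{-1}=\gamma M-I$. Differentiation using (2.1) gives

$$\dot M=-R+ZM+MZ^T,$$

where

$$Z:=A+\gamma R-\tfrac12M(\gamma A+\gamma A^T+\gamma^2R+P).$$

Let $\dot q=-Z^Tq$ with $q(a)=V(a)\xi=-N(a)\xi$. Then $M(a)q(a)=0$, and

$$\frac d{dt}(q\cdot Mq)=-q\cdot Rq\le0.$$

Since $q\cdot Mq\ge0$, it vanishes identically. Hence $Mq=0$ and $Rq=0$. It follows that $Z^Tq=A^Tq$, and $q$ satisfies (2.2). ∎

*Proof of Theorem 3.1.* Take a cylinder $\mathcal Q$ as in Section 2. Costates in $G$ are bounded over $\mathcal Q$, and so are the corresponding velocities. Let $B\Subset B'$ be a ball and $[s,b]\subset\mathcal I$ a sufficiently short interval. By Lemma 2.2, each extremal through a point of $G$ over $(s,b)\times B$ can be followed back to time $s$, staying in $G$ over $\mathcal Q$. Countably many such sets $(s,b)\times B$ cover $\Omega$, so it suffices to treat one of them.

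Let $z(\cdot,y)=(x(\cdot,y),p(\cdot,y))$ be the extremal with $z(s,y)=\zeta_s(y)$. For $t\in(s,b)$ define

$$Y_t:=\{y:\ z(\cdot,y)\text{ exists on }[s,t]\text{ and lies in }G\text{ over }\mathcal Q\}.$$

These are Borel sets, decreasing in $t$. The sets $Y_t\setminus\bigcup_{r>t}Y_r$ are pairwise disjoint, so only countably many of them have positive measure. Put the corresponding times in $T$. This way of counting exceptional times goes back to [3].

Fix $t\in(s,b)\setminus T$. Almost every $y\in Y_t$ is a point of differentiability of $\zeta_s$, and also belongs to $Y_r$ and is a density point of $Y_r$ for some $r>t$. Call such points *good*. The map

$$w(y):=\gamma x(t,y)-p(t,y)$$

is locally Lipschitz, and $w(Y_t)$ contains all points of $\Sigma_t$ that lie over $B$. Hence almost every such point is $w(y)$ for a good $y$. By Lemma 2.4 it suffices to consider these points.

At a good $y$, put $(U,V):=(D_yx,D_yp)$. By (2.6), this is a conjoined basis. For $y'\in Y_r$ and $\tau\in[s,r]$, semiconcavity gives

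$$\big(p(\tau,y')-p(\tau,y)\big)\cdot\big(x(\tau,y')-x(\tau,y)\big)\le K|x(\tau,y')-x(\tau,y)|^2.$$

Since $y$ is a density point of $Y_r$, inequality (3.1) holds on $[s,r]$.

For the same reason, we may differentiate at $y$ the identity $x(t,\cdot)=\nabla g_t\circ w$, valid on $Y_r$. This gives $U(t)=M(w(y))N(t)$. If $q$ spans $\ker M(w(y))$, then $\xi:=-N(t)^{-1}q$ satisfies $U(t)\xi=0$ and $V(t)\xi=q$. Lemma 3.1, applied on $[t,r]$, completes the proof. ∎

**Corollary 3.1.** *Assume* (H)*. Let $u$ be a solution such that every extremal lying in $G$ is normal on every interval. Then $u$ is semiconcave, $u_x(t,\cdot)\in SBV_{loc}$ for all but countably many $t$, and $\nabla u\in SBV_{loc}(\Omega)$.*

*Proof.* Combine Proposition 2.1, Theorem 3.1 and Lemma 2.3. ∎

Theorem 3.1 says more than that some extremal is abnormal. A persistent Cantor part requires abnormal extremals through a set of positive $n$-dimensional measure in the Lagrangian graph (2.6), with multipliers tangent to that graph. We now express this in terms of $H$ alone.

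Give $\mathbb R^{2n}$ its standard symplectic form $\omega$. A submanifold $\mathcal C$ is *coisotropic* if each of its tangent spaces contains its own $\omega$-orthogonal complement. Equivalently, the Poisson bracket of two functions vanishing on $\mathcal C$ vanishes on $\mathcal C$. It suffices to check this for local defining functions.

**Definition 3.1.** An *abnormal manifold* for $H$ is a nonempty $C^\infty$ submanifold $\mathcal C\subset\mathbb R^{2n}$, together with times $t_0<t_1$ and a continuous field of unit vectors $q:\mathcal C\to\mathbb R^n$, such that

(i) $\mathcal C$ is coisotropic;

(ii) the projection $(x,p)\mapsto x$ is a submersion on $\mathcal C$;

(iii) for each $z\in\mathcal C$, we have $(0,q(z))\in T_z\mathcal C$, and $q(z)$ is abnormal at $(t_0,z)$ on $[t_0,t_1]$.

**Remark 3.1.** For real-analytic $H$, abnormality can be tested without solving a differential equation. Define

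$$B_0:=H_{pp},\qquad B_{k+1}:=(\partial_t+H_p\cdot\partial_x-H_x\cdot\partial_p)B_k-(D_xH_p)B_k.$$

If $\dot q=-A^Tq$, then the $k$-th derivative of $q^TR$ is $q^TB_k$. By analyticity, $q$ is abnormal at $(t,z)$ if and only if

$$q^TB_k(t,z)=0\quad\text{for all }k\ge0.\tag{3.2}$$

It is then abnormal on the whole interval of existence of the extremal.

**Theorem 3.2.** *Assume* (H)*, with $H$ real-analytic. If there is no abnormal manifold, then every semiconcave solution satisfies $u_x(t,\cdot)\in SBV_{loc}$ for all but countably many $t$.*

*Proof.* Suppose that $D^cu_x(t_0,\cdot)\ne0$ for some $t_0\notin T$. Work in a cylinder where this measure is nonzero, and write $\zeta=\zeta_{t_0}$. By Lemma 2.4 and Theorem 3.1, the set $\Sigma:=\Sigma_{t_0}$ has positive measure, and $\ker M(w)$ is abnormal at $(t_0,\zeta(w))$ for almost every $w\in\Sigma$.

Among the analytically embedded balls $\mathcal C$ in the domain of $H(t_0,\cdot)$ for which

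$$E:=\{w\in\Sigma:\zeta(w)\in\mathcal C\}$$

has positive measure, choose one of least dimension $d$. Such balls exist in dimension $2n$. The zero set of a nontrivial analytic function on $\mathcal C$ is covered by countably many analytic submanifolds of lower dimension. Minimality therefore yields:

(∗) *An analytic function on $\mathcal C$ that vanishes at $\zeta(w)$ for a set of $w\in E$ of positive measure vanishes identically.*

At a density point $w\in E$, the tangent space $T_{\zeta(w)}\mathcal C$ contains

$$\operatorname{Im}D\zeta(w)=\{(M\xi,\gamma M\xi-\xi):\xi\in\mathbb R^n\}.$$

This is a Lagrangian plane, and it contains $\{0\}\times\ker M$. Thus, for almost every $w\in E$, the tangent space is coisotropic and contains a vector $(0,q)\ne0$ satisfying (3.2).

Each of these two properties is expressed by the vanishing of analytic minors. The first says that $\omega|_{T_z\mathcal C}$ has rank at most $2(d-n)$. The second says that a homogeneous linear system with analytic coefficients has a nonzero solution in $T_z\mathcal C$. By (∗), both hold at every point of $\mathcal C$.

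Let $k$ be the maximal rank of the projection $\mathcal C\to\mathbb R^n$, and let $\mathcal C'$ be the open subset where it is attained. By (∗), $\zeta(w)\in\mathcal C'$ for almost every $w\in E$. The projection of $\mathcal C'$ is a countable union of $k$-dimensional submanifolds, and by Lemma 2.4 the Cantor part charges it. Hence $k=n$.

Finally, choose a point of $\mathcal C'$ at which the solution space of the above linear system has least dimension. Finitely many of the equations define that space at this point. By minimality, they define it at nearby points too, with constant rank. The solution spaces therefore form a nonzero vector bundle there. A local unit section gives the field $q$. After shrinking $\mathcal C'$, Remark 3.1 provides a common $t_1>t_0$. We have found an abnormal manifold, contrary to the hypothesis. ∎

## 4 Sufficient Conditions for a Cantor Part

We now show that every abnormal manifold produces a Cantor part. Analyticity is not needed for this.

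**Theorem 4.1.** *Assume* (H)*, and suppose that there is an abnormal manifold. Then, after decreasing $t_1$, there is a semiconcave solution $u$ of class $C^1$ on an open set such that $D^cu_x(t,\cdot)\neq0$ for every $t\in(t_0,t_1)$.*

The hyperplanes $q^\perp$ need not be integrable, so one cannot simply compose a Cantor function with a first integral. We instead steepen a smooth solution repeatedly, on smaller and smaller sets. The oscillating perturbations are the laminates used in convex integration [19]. The idea of overcoming nonintegrability by discarding a small set at each scale comes from [1] and [5]. In our setting each perturbation must also keep the gradient in $\mathcal C$ on the steep set, and must create no conjugate point on a fixed time interval. The second requirement is met by identity (4.1) below.

Fix $(t_0,z_0)$, with $z_0=(x_0,p_0)$, and a symmetric matrix $W_0$. Matrices carry the operator norm. Take $\delta$ and $t_1-t_0$ so small that, for all initial data in

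$$\mathcal J:=\{(z,W):|z-z_0|\le\delta,\ W=W^T,\ |W-W_0|\le1\},$$

the extremal and the solution of ($\mathcal R$) exist on $[t_0,t_1]$.

Let $\mathcal U$ be the set of all pairs $(z,W)$, with $|z-z_0|<\delta$ and $W$ symmetric, for which the solution of ($\mathcal R$) exists on $[t_0,t_1]$. This set is open. If $q(\cdot)$ is an abnormal multiplier, substitution shows that

$$W(t)\text{ solves }(\mathcal R)\quad\Longrightarrow\quad W(t)+\lambda q(t)q(t)^T\text{ solves }(\mathcal R)\text{ for every }\lambda\in\mathbb R.\tag{4.1}$$

Thus $\mathcal U$ is invariant along these rank-one lines.

Let $\varphi_0$ be a smooth function with $\nabla\varphi_0(x_0)=p_0$ and $(z_0,D^2\varphi_0(x_0))\in\mathcal U$. For a function $\varphi$, let $X^\varphi(t,x)$ be the state component of the extremal issuing from $(t_0,x,\nabla\varphi(x))$. Choose a ball $B$ about $x_0$ so small that the jets $((x,\nabla\varphi_0),D^2\varphi_0)$ lie in $\mathcal U$ on $\bar B$, and every $X^{\varphi_0}(t,\cdot)$ is a diffeomorphism on a neighborhood of $\bar B$. Put

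$$\Omega:=\{(t,X^{\varphi_0}(t,x)):t_0<t<t_1,\ x\in B\}.$$

Call $\varphi$ *admissible* if $\varphi-\varphi_0\in C_c^\infty(B)$ and all jets of $\varphi$ over $\bar B$ lie in $\mathcal U$.

**Lemma 4.1.**

(a) *If $\varphi$ is admissible, then $X^\varphi(t,\cdot)$ is a diffeomorphism of $B$ onto $X^{\varphi_0}(t,B)$. There is a classical solution on $\Omega$ with initial datum $\varphi$. An upper bound on $D^2\varphi$ gives an upper bound on its spatial Hessian, independent of $\varphi$.*

(b) *Let $\varphi_k$ be admissible, with $\|\varphi_{k+1}-\varphi_k\|_{C^1}\le2^{-k}$. Suppose that $\varphi_{k+1}-\varphi_k$ is supported in the interiors of finitely many disjoint closed balls in $B$, whose radii satisfy $r(1+\|D^2\varphi_k\|_\infty)\le2^{-k}$. Then each of these balls has the same image under $X^{\varphi_k}(t,\cdot)$ and $X^{\varphi_{k+1}}(t,\cdot)$. The corresponding solutions $u_k$ converge in $C^1(\Omega)$ to a solution.*

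*Proof.* (a) The matrix $U=D_xX^\varphi$ satisfies

$$\dot U=(A+RW)U,\qquad U(t_0)=I,\tag{4.2}$$

so $\det U>0$. The maps $X^\varphi(t,\cdot)$ and $X^{\varphi_0}(t,\cdot)$ agree near $\partial B$ and therefore have the same degree. Each point of $X^{\varphi_0}(t,B)$ thus has exactly one preimage, and points outside its closure have none. Boundary points have no preimage in $B$, because the map is open.

The method of characteristics now gives a classical solution, whose spatial Hessian is $W(t)$. If $\dot\Phi=A\Phi$, then $\frac d{dt}(\Phi^TW\Phi)\le-\Phi^TP\Phi$. This gives the upper bound.

(b) The homeomorphism $X^{\varphi_k}(t,\cdot)^{-1}\circ X^{\varphi_{k+1}}(t,\cdot)$ fixes every point outside the interiors of the balls. It therefore maps each ball onto itself.

Consequently, if characteristics of $u_k$ and $u_{k+1}$ reach the same point of $\Omega$, their initial states, costates and values differ by at most $C2^{-k}$. The flow and the action are Lipschitz on $|z-z_0|\le\delta$. Hence $u_{k+1}-u_k$ and its spatial gradient are $O(2^{-k})$. By (1.1), so is its time derivative. ∎

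Now let $\mathcal C$ be an abnormal manifold and $z_0\in\mathcal C$. A coisotropic submanifold is linear in suitable local symplectic coordinates [16, Section 21.2]. Hence, for each $z_1\in\mathcal C$, there is a local symplectic diffeomorphism $\Theta$ such that

$$\Theta(z_1)=z_1,\qquad D\Theta(z_1)=I,\qquad\Theta(z_1+T_{z_1}\mathcal C)\subset\mathcal C\ \text{ near }z_1.\tag{4.3}$$

Let $\lambda>0$. We say that $(\varphi,E)$ has *level $\lambda$* if $\varphi$ is admissible, $D^2\varphi<W_0+I$ on $\bar B$, the set $E\subset B$ is open and nonempty, and for all $x\in E$,

$$z:=(x,\nabla\varphi(x))\in\mathcal C,\qquad\big|D^2\varphi(x)+\lambda q(z)q(z)^T-W_0\big|<1.\tag{4.4}$$

**Lemma 4.2.** *Let $(\varphi,E)$ have level $\lambda$, and let $0<\varepsilon<1$. There is a pair $(\tilde\varphi,\tilde E)$ of level $2\lambda$ such that*

$$\tfrac12(1-\varepsilon)^2|E|\le|\tilde E|\le\tfrac12|E|.$$

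*The set $\tilde E$ and the support of $\tilde\varphi-\varphi$ lie in the interiors of finitely many disjoint closed balls contained in $E$. The radii of these balls, and $\|\tilde\varphi-\varphi\|_{C^1}$, can be made arbitrarily small.*

*Proof.* Fix $x_1\in E$, and put

$$z_1:=(x_1,\nabla\varphi(x_1)),\qquad W_1:=D^2\varphi(x_1),\qquad q_1:=q(z_1).$$

By (4.4), the graph of $W_1$ lies in $T_{z_1}\mathcal C$. Consider the compact segment

$$\mathcal S:=\{W_1+sq_1q_1^T:|s|\le\lambda\}.$$

By (4.1), $\{z_1\}\times\mathcal S\subset\mathcal U$. By (4.4), every element of $\mathcal S$ is less than $W_0+I$. Both properties hold on some neighborhood $\mathcal N$ of $\{z_1\}\times\mathcal S$.

*Step 1: an oscillation on the unit ball $B_1$.* Take a smooth periodic function $\psi$ with $|\psi''|\le\lambda$, and with $\psi''=-\lambda$ on an interval of length close to half the period. Take $\chi\in C_c^\infty(B_1)$ equal to $1$ on a concentric ball of radius close to $1$. Set

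$$\theta(\xi):=\chi(\xi)\,m^{-2}\psi(m\,q_1\cdot\xi).\tag{4.5}$$

Then $W_1+D^2\theta$ is within $O(1/m)$ of $\mathcal S$. For large $m$, we thus have $(z_1,W_1+D^2\theta)\in\mathcal N$ on $\bar B_1$.

With these choices, the open set where $\chi=1$ and $\psi''(m\,q_1\cdot\xi)=-\lambda$ hold locally can be given measure greater than $\frac12(1-\varepsilon)|B_1|$. Choose finitely many disjoint closed balls $D_j$ in this set, and smaller concentric open balls $D_j'$, such that

$$\tfrac12(1-\varepsilon)|B_1|\le\sum_j|D_j'|\le\tfrac12|B_1|.$$

On $D_j$, the function $\frac12\xi\cdot W_1\xi+\theta(\xi)$ agrees with a quadratic polynomial $Q_j$ whose Hessian is $W_1-\lambda q_1q_1^T$. The vector $\nabla Q_j(\xi)-W_1\xi$ is a multiple of $q_1$. Since $(0,q_1)\in T_{z_1}\mathcal C$, the graph of $\nabla Q_j$ lies in $T_{z_1}\mathcal C$.

*Step 2: return to $\mathcal C$.* With $\Theta$ as in (4.3), the symplectic maps

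$$\Theta_r(\zeta):=r^{-1}\big(\Theta(z_1+r\zeta)-z_1\big)$$

converge smoothly to the identity on bounded sets as $r\to0$. Apply $\Theta_r$ to the graph of $\nabla Q_j$ over a ball slightly larger than $D_j$. For small $r$, the part of the image over $D_j$ is a Lagrangian graph. It is thus the graph of a gradient $\nabla Q_{j,r}$. With a suitable additive constant, $Q_{j,r}\to Q_j$ in $C^2(D_j)$.

The rescaled functions

$$\varphi^r(\xi):=r^{-2}\big(\varphi(x_1+r\xi)-\varphi(x_1)-r\nabla\varphi(x_1)\cdot\xi\big)$$

converge in $C^2$ to $\frac12\xi\cdot W_1\xi$. Take cutoffs $\chi_j$, supported in the interior of $D_j$ and equal to $1$ on $D_j'$. Define

$$\theta_r:=\theta+\sum_j\chi_j\,(Q_{j,r}-\varphi^r-\theta),\qquad\tilde\varphi(x):=\varphi(x)+r^2\theta_r\Big(\frac{x-x_1}r\Big).$$

Then $\theta_r\to\theta$ in $C^2$, and $\|\tilde\varphi-\varphi\|_{C^1}=O(r)$. For small $r$, all jets of $\tilde\varphi$ over $x_1+r\bar B_1$ lie in $\mathcal N$.

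Over $x_1+rD_j'$, the point $z=(x,\nabla\tilde\varphi(x))$ lies exactly in $\mathcal C$. Uniformly on this set,

$$D^2\tilde\varphi+2\lambda q(z)q(z)^T\longrightarrow W_1+\lambda q_1q_1^T\qquad(r\to0).$$

Thus (4.4) holds there, with $2\lambda$ in place of $\lambda$, for all small $r$.

*Step 3: covering.* The construction is available at every $x_1\in E$ for all sufficiently small $r$. By Vitali's theorem, finitely many disjoint closed balls of this kind lie in $E$ and have total measure at least $(1-\varepsilon)|E|$. Make the modification in each of them, and let $\tilde E$ be the union of all the balls $x_1+rD_j'$. ∎

*Proof of Theorem 4.1.* Fix $z_0\in\mathcal C$, and write $\mathcal T:=T_{z_0}\mathcal C$ and $\mathcal V:=\{0\}\times\mathbb R^n$. By Definition 3.1(ii), $\mathcal T+\mathcal V=\mathbb R^{2n}$, so $\mathcal T^\omega\cap\mathcal V=\{0\}$. The image of $\mathcal T\cap\mathcal V$ in the symplectic space $\mathcal T/\mathcal T^\omega$ is Lagrangian. Choose a Lagrangian complement to it. Its preimage is a Lagrangian plane in $\mathcal T$ transversal to $\mathcal V$, and hence the graph of a symmetric matrix $W_0$.

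Put $q_0:=q(z_0)$. The graph of $W_0-q_0q_0^T$ also lies in $\mathcal T$. By (4.3), there is a smooth $\varphi_0$ whose gradient graph lies in $\mathcal C$ near $x_0$, with

$$\nabla\varphi_0(x_0)=p_0,\qquad D^2\varphi_0(x_0)=W_0-q_0q_0^T.$$

This jet lies in $\mathcal U$ by (4.1). For a small ball $E_0:=B$, the pair $(\varphi_0,E_0)$ has level $1$.

Apply Lemma 4.2 repeatedly, with $\varepsilon=2^{-k-2}$ at the $k$-th step. We obtain pairs $(\varphi_k,E_k)$ of level $2^k$ that satisfy the hypotheses of Lemma 4.1(b) and

$$c\le2^k|E_k|\le|B|.\tag{4.6}$$

By Lemma 4.1, the solutions $u_k$ converge to a semiconcave $C^1$ solution $u$ on $\Omega$.

Fix $t\in(t_0,t_1)$, and put $F_k:=X^{\varphi_k}(t,E_k)$. Every modification from step $k$ onward takes place in the balls chosen at step $k$. By Lemma 4.1(b), $F_{k+1}\Subset F_k$, and $(u-u_k)(t,\cdot)$ has compact support in $F_k$. The Radon measure $\mu:=\Delta_xu(t,\cdot)$ therefore satisfies

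$$\mu(F_k)=\int_{F_k}\Delta_xu_k(t,x)\,dx\qquad(k\ge1).\tag{4.7}$$

By (4.1) and (4.4), along a characteristic starting in $E_k$,

$$D_x^2u_k=W(t)-2^kq(t)q(t)^T,$$

where $W(\cdot)$ has initial data in the compact set $\mathcal J$. Hence $|W(t)|\le C$ and $|q(t)|\ge c$, uniformly in $k$. Since $Rq=0$, the large term drops out of (4.2). The Jacobian of $X^{\varphi_k}(t,\cdot)$ on $E_k$ thus lies between two positive constants independent of $k$. It follows from (4.7) that

$$|F_k|\le C|E_k|,\qquad\mu(F_k)\le C|E_k|-c\,2^k|E_k|.$$

By (4.6), the set $F:=\bigcap_kF_k$ is Lebesgue null and $\mu(F)<0$. So the derivative of $u_x(t,\cdot)$ has a nonzero singular part. Since $u_x$ is continuous, this is a Cantor part. ∎

The necessary and the sufficient conditions now combine into the main result.

**Theorem 4.2.** *Assume* (H)*, with $H$ real-analytic. The following are equivalent.*

(1) *There is no abnormal manifold.*

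(2) *Every semiconcave solution satisfies $u_x(t,\cdot)\in SBV_{loc}$ for all but countably many $t$.*

(3) *Every semiconcave solution satisfies $\nabla u\in SBV_{loc}(\Omega)$.*

(4) *Every semiconcave solution of class $C^1$ belongs to $W^{2,1}_{loc}(\Omega)$.*

*Proof.* Theorem 3.2 gives (1)⇒(2), and Lemma 2.3 gives (2)⇒(3). A continuous gradient has no jump part, so (3)⇒(4). Theorem 4.1 and Lemma 2.3 give (4)⇒(1). ∎

The same perturbations show that normality is exactly the condition under which Lipschitz solutions become semiconcave.

**Theorem 4.3.** *Assume* (H)*. The following are equivalent.*

(1) *Every extremal is normal on every interval.*

(2) *Every solution is semiconcave, has $\nabla u\in SBV_{loc}(\Omega)$, and has $u_x(t,\cdot)\in SBV_{loc}$ for all but countably many $t$.*

(3) *Every solution of class $C^1$ is semiconcave.*

*Proof.* Corollary 3.1 gives (1)⇒(2), and (2)⇒(3) is immediate.

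Suppose that a unit vector $q$ is abnormal at $(t_0,z_0)$ on some interval. Use the setting of Lemma 4.1 with $W_0=0$ and $\varphi_0(x)=p_0\cdot x$. We construct admissible functions $\varphi_k$ such that

$$\varphi_k(x)=p_0\cdot x+\tfrac k2\big(q\cdot(x-x_0)\big)^2\quad\text{near }x_0.$$

Given $\varphi_k$, define $\theta$ by (4.5) with $q_1=q$, where now $\psi$ is a smooth periodic function equal to $s^2/2$ near $s=0$. Put

$$\varphi_{k+1}(x):=\varphi_k(x)+r_k^2\,\theta\big((x-x_0)/r_k\big).$$

By (4.1), $\varphi_{k+1}$ is admissible if first $m$ is taken large and then $r_k$ is taken small. Choose the $r_k$ decreasing and small enough for Lemma 4.1(b). The limit $u$ is a $C^1$ solution.

Let $W^0$ solve ($\mathcal R$) along the given extremal, with $W^0(t_0)=0$. By continuity we may also require that, on characteristics starting within $2r_k$ of $x_0$,

$$\big|D_x^2u_k-W^0(t)-k\,q(t)q(t)^T\big|\le1.$$

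On the open set swept out by the characteristics starting in $r_k<|x-x_0|<2r_k$, we have $u=u_k$. These sets accumulate on the given trajectory. The Hessian of $u$ is therefore unbounded above near each of its points, and (3) fails. ∎

## 5 Application to Optimal Control Problems

We say that $H$ has the *SBV property* if every semiconcave solution has a locally SBV gradient. The first consequence of Theorem 4.2 is that uniqueness of the costate suffices.

**Corollary 5.1.** *Assume* (H)*, with $H$ real-analytic. If two distinct extremals never have the same state component on an interval, then $H$ has the SBV property. This holds, in particular, if $H$ is strictly convex in $p$.*

*Proof.* Suppose that there is an abnormal manifold, and take an integral curve of the continuous field $(0,q)$ on it. The derivative of the corresponding family of extremals is the Jacobi field $(0,q(t))$. All these extremals therefore have the same state component on $[t_0,t_1]$, which is excluded. If $H$ is strictly convex in $p$, the equation $\dot x=H_p$ determines $p$. ∎

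**Remark 5.1.** Analyticity cannot be replaced by $C^\infty$ regularity in Theorem 4.2. Take $n=1$ and a smooth convex superlinear $H(p)$ whose second derivative vanishes exactly on a nowhere dense compact set $Z$ of positive measure. Then $H$ is strictly convex, so the preceding proof excludes abnormal manifolds.

Let $L$ be the conjugate of $H$. For $t<0$, the function $u=tL(x/t)$ is a $C^1$ solution, concave in $x$, with $u_x=L'(x/t)$. The continuous monotone function $L'$ maps the null set $H'(Z)$ onto $Z$, so its derivative has a Cantor part.

**Example 5.1 (control of the acceleration).** Let $x=(x_1,x_2)\in\mathbb R^d\times\mathbb R^d$ and

$$H=p_1\cdot x_2+H_0(t,x,p_2),$$

where $H_0$ is $C^2$ with positive definite Hessian in $p_2$. Condition ($S\mathcal L$) fails everywhere. In (2.2), $Rq=0$ gives $q_2=0$, and the adjoint equation then gives $q_1=-\dot q_2=0$. By Theorem 4.3, every locally Lipschitz solution is semiconcave and has a locally SBV gradient.

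We turn to the energy $\frac12\int|v|^2$ for a system $\dot x=\sum v_if_i(x)$. Its Hamiltonian is

$$H=\tfrac12\sum_{i=1}^mh_i^2,\qquad h_i:=p\cdot f_i(x).\tag{5.1}$$

Here (2.2) reads $q\cdot f_i=0$ and $\dot q=-\sum_jh_jDf_j^Tq$. Differentiating the first equation gives

$$\sum_jh_j\,q\cdot[f_i,f_j]=0,\qquad i=1,\dots,m.\tag{5.2}$$

**Theorem 5.1.** *Let $f_1,\dots,f_{n-1}$ be real-analytic and pointwise linearly independent on a connected open subset of $\mathbb R^n$. Then (5.1) has the SBV property if and only if the distribution they span is not integrable.*

*Proof.* Suppose that the distribution is integrable, with local first integral $F$. Then $\nabla F$ is an abnormal multiplier along every extremal in that region. A small open subset of phase space is therefore an abnormal manifold.

Suppose that it is not integrable, and that $\mathcal C$ is an abnormal manifold. Let $\alpha(x)$ be a local unit normal to the distribution, and put $\Gamma_{ij}:=\alpha\cdot[f_i,f_j]$. By analyticity and Definition 3.1(ii), we may shrink $\mathcal C$ so that $\Gamma\ne0$ on it. Necessarily $q=\pm\alpha$.

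Set $Y_i:=\sum_j\Gamma_{ij}f_j$. By (5.2), the functions $p\cdot Y_i$ vanish on $\mathcal C$. Since $\mathcal C$ is coisotropic, so do the functions $p\cdot[Y_i,Y_k]$. Differentiating these in the tangent direction $(0,\alpha)$ gives

$$0=\alpha\cdot[Y_i,Y_k]=-(\Gamma^3)_{ik}.$$

A real skew-symmetric matrix with zero cube is zero. This is a contradiction, and Theorem 4.2 gives the result. ∎

Theorem 5.1 covers the Martinet fields $f_1=\partial_1$, $f_2=\partial_2+x_1^2\partial_3$, whose extremals include nonconstant abnormal ones.

**Remark 5.2.** For a contact distribution, $\Gamma$ is invertible. By (5.2), all extremals with $H>0$ are then normal on every interval. Let $d$ be a locally Lipschitz viscosity solution of $H(x,\nabla d)=\frac12$. For $u=d(x)-t/2$, the set $G$ lies in $\{H\ge\frac12\}$. Corollary 3.1 shows that $\nabla d\in SBV_{loc}$. Here $C^\infty$ fields suffice.

Our last application concerns Carnot groups of step two, all of which satisfy Hörmander's condition. Let $\mathfrak a$ be a linear space of skew-symmetric $m\times m$ matrices. Write

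$$x=(\xi,\eta)\in\mathbb R^m\times\mathfrak a^*,\qquad p=(\pi,J)\in\mathbb R^m\times\mathfrak a.$$

The sub-Riemannian Hamiltonian of a step-two group with $m$ generators has the form

$$H=\tfrac12|h|^2,\qquad h:=\pi+\tfrac12J\xi.\tag{5.3}$$

The free group corresponds to $\mathfrak a=\mathfrak{so}(m)$. See [10] and [11] for background.

**Theorem 5.2.** *If $m\le4$, then (5.3) has the SBV property for every $\mathfrak a$. If $m\ge5$ and $\mathfrak a=\mathfrak{so}(m)$, there is a semiconcave $C^1$ solution on an open set whose spatial Hessian has a nonzero Cantor part at every time of an interval.*

*Proof.* Use $(x,h,J)$ as coordinates in phase space. Along extremals,

$$\dot\xi=h,\qquad\dot h=Jh,\qquad\dot J=0,$$

and $\dot\eta$ is a bilinear function of $(\xi,h)$. Up to a common sign, $\{h_a,h_b\}=J_{ab}$. Functions of $J$ have zero Poisson bracket with $h$ and with each other.

*The case $m\le4$.* Suppose that $\mathcal C$ is an abnormal manifold. After shrinking it, the multiplicities of the eigenvalues of $J$ are constant on $\mathcal C$. Let $\Pi_j$ be the real spectral projections for the nonzero eigenvalues $\pm i\lambda_j$. As Riesz projections, they extend smoothly to nearby matrices.

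If $\Pi_jh$ vanished on an open subset of $\mathcal C$, the brackets of its components would vanish there. This would give $\Pi_jJ\Pi_j=0$, which is false. We can therefore choose a point of $\mathcal C$ at which all $\Pi_jh$ are nonzero.

Let $(\delta h,\delta J)$ represent the Jacobi field $(0,q)$ issuing from this point. Since $\delta\xi\equiv0$, we have $\delta h\equiv0$. Hence $\delta J\neq0$, and $\delta J\,e^{sJ}h=0$ for $s$ in an interval. It follows that

$$\delta J\,\Pi_jh=\delta J\,J\Pi_jh=0\quad\text{for all }j.\tag{5.4}$$

Suppose first that all nonzero eigenvalues are simple. Then (5.4) says that $\delta J$ annihilates $\operatorname{Im}J$. The variation is tangent to $\mathcal C$, where $J$ has constant rank, so $a\cdot\delta J\,b=0$ for all $a,b\in\ker J$. By skew-symmetry, $\delta J=0$.

Otherwise $m=4$, and $J^2=-\lambda^2I$ on $\mathcal C$ with $\lambda>0$. Differentiation shows that $J\,\delta J+\delta J\,J$ is a multiple of $I$. By (5.4) it annihilates $h$, so it is zero. On the other hand, $\delta J$ annihilates $\operatorname{span}(h,Jh)$, and is therefore a multiple of $J$ on the orthogonal plane. Thus $\delta J$ both commutes and anticommutes with $J$, and again $\delta J=0$.

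Both cases are contradictory, so Theorem 4.2 gives the SBV property.

*The case $m\ge5$.* Let $\mathcal M$ be the set of skew-symmetric matrices of rank $4$ with $J^3=-J$. It is a single orthogonal conjugacy class, and hence a manifold. Put

$$\mathcal C:=\{(x,h,J):J\in\mathcal M,\ h\in\operatorname{Im}J,\ h\ne0\}.$$

There is no constraint on $x$, so Definition 3.1(ii) holds.

Near $\mathcal M$, let $\Pi_0(J)$ be the spectral projection for the eigenvalues near zero. Locally, $\mathcal C$ is defined by functions of $J$ and by the components of $\Pi_0(J)h$. Their only possibly nonzero brackets are, up to sign, the entries of $\Pi_0J\Pi_0$. These vanish on $\mathcal M$, so $\mathcal C$ is coisotropic.

For an extremal starting in $\mathcal C$ at time $0$,

$$h(t)=h\cos t+Jh\sin t.$$

Its state component thus depends only on $x$, $h$ and $Jh$. Keep $x$ and $h$ fixed, and vary $J$ in $\mathcal M$ without changing its restriction to $\operatorname{span}(h,Jh)$. This amounts to choosing an oriented plane in the orthogonal complement, which has dimension $m-2\ge3$.

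These choices form a manifold of positive dimension inside $\mathcal C$, and they all give the same state trajectory. Its tangent vectors are therefore of the form $(0,q)$ with $q$ abnormal. They form a smooth nonzero bundle over $\mathcal C$, and a local unit section gives Definition 3.1(iii). Theorem 4.1 now provides the solution. ∎

## References

1. G. Alberti, *A Lusin type theorem for gradients*, J. Funct. Anal., **100** (1991), 110-118.

2. G. Alberti and L. Ambrosio, *A geometrical approach to monotone functions in $\mathbb R^n$*, Math. Z., **230** (1999), 259-316.

3. L. Ambrosio and C. De Lellis, *A note on admissible solutions of 1D scalar conservation laws and 2D Hamilton-Jacobi equations*, J. Hyperbolic Differ. Equ., **1** (2004), 813-826.

4. L. Ambrosio, N. Fusco and D. Pallara, *Functions of bounded variation and free discontinuity problems*, Oxford University Press, 2000.

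5. Z.M. Balogh, *Size of characteristic sets and functions with prescribed gradient*, J. Reine Angew. Math., **564** (2003), 63-83.

6. S. Bianchini, C. De Lellis and R. Robyr, *SBV regularity for Hamilton-Jacobi equations in $\mathbb R^n$*, Arch. Ration. Mech. Anal., **200** (2011), 1003-1021.

7. S. Bianchini, P. Dutta and K.T. Nguyen, *Metric entropy for Hamilton-Jacobi equation with uniformly directionally convex Hamiltonian*, arXiv:2012.10577.

8. S. Bianchini and D. Tonon, *SBV regularity for Hamilton-Jacobi equations with Hamiltonian depending on $(t,x)$*, SIAM J. Math. Anal., **44** (2012), 2179-2203.

9. S. Bianchini and D. Tonon, *SBV-like regularity for Hamilton-Jacobi equations with a convex Hamiltonian*, J. Math. Anal. Appl., **391** (2012), 190-208.

10. A. Bonfiglioli, E. Lanconelli and F. Uguzzoni, *Stratified Lie groups and potential theory for their sub-Laplacians*, Springer, 2007.

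11. A. Agrachev, D. Barilari and U. Boscain, *A comprehensive introduction to sub-Riemannian geometry*, Cambridge University Press, 2020.

12. P. Cannarsa, H. Frankowska and T. Scarinci, *Second-order sensitivity relations and regularity of the value function for Mayer's problem in optimal control*, arXiv:1408.5354.

13. P. Cannarsa and L. Rifford, *Semiconcavity results for optimal control problems admitting no singular minimizing controls*, Ann. Inst. H. Poincaré Anal. Non Linéaire, **25** (2008), 773-802.

14. P. Cannarsa and C. Sinestrari, *Semiconcave functions, Hamilton-Jacobi equations, and optimal control*, Birkhäuser, 2004.

15. N. Caroff and H. Frankowska, *Conjugate points and shocks in nonlinear optimal control*, Trans. Amer. Math. Soc., **348** (1996), 3133-3153.

16. L. Hörmander, *The analysis of linear partial differential operators III*, Springer, 1985.

17. W. Kratz, *Definiteness of quadratic functionals*, Analysis (Munich), **23** (2003), 163-183.

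18. E. Marconi, *Regularity estimates for scalar conservation laws in one space dimension*, arXiv:1708.07687.

19. S. Müller and V. Šverák, *Convex integration with constraints and applications to phase transitions and partial differential equations*, J. Eur. Math. Soc., **1** (1999), 393-422.

20. V. Zeidan, *New second-order optimality conditions for variational problems with $C^2$-Hamiltonians*, SIAM J. Control Optim., **40** (2001), 577-609.
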